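# Value Drift Is First Order, Kernel Drift Is Second Order: Minimax Dynamic Regret under General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic regret bounds for non-stationary MDPs charge the same price for every change of the transition kernel, whether or not it affects the optimal action-value function $Q^*$. We determine the two prices separately. Under realizability, completeness and bounded Bellman eluder dimension in each episode, we give a model-free algorithm whose dynamic regret over $K$ episodes is

$$\sqrt K+\Delta_Q^{1/3}K^{2/3}+\min\{S_P,\sqrt{\Delta_PK}\},$$

up to logarithms and a polynomial in the dimension $d$, the horizon $H$ and the log-size of the function classes. Here $\Delta_Q$ is the variation of $Q^*$, $S_P$ is the number of kernel changes, and $\Delta_P$ is their total size. The best earlier kernel terms were $\sqrt{S_PK}$ and $\Delta_P^{1/3}K^{2/3}$, even for linear MDPs. We prove that every term is necessary against adaptive environments. We also show that the kernel term can be removed altogether at the price of a factor $d^{\Theta(H)}$, and at no smaller price. Against oblivious environments, our rate is attained without knowing any variation budget.

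## 1 Introduction

Reinforcement learning (RL) systems often operate in environments that change while they learn. The standard model is an episodic Markov decision process (MDP) whose rewards and transition kernel vary across episodes. Performance is measured by dynamic regret, which compares the learner with the optimal policy of each episode. When the state space is large, the learner works with a class $\mathcal F$ of candidate action-value functions.

Feng et al. (2023) began the study of dynamic regret for general $\mathcal F$. They introduced the dynamic Bellman eluder (DBE) dimension and proved a bound of order $\sqrt K+KL^{1/4}$, where $L$ bounds the change per episode. For tabular and linear MDPs, the best known rate is $\sqrt K+\min\{\sqrt{SK},\Delta^{1/3}K^{2/3}\}$, where $S$ and $\Delta$ are the number and total size of the changes (Wei and Luo, 2021).

These bounds measure non-stationarity on the model. A value-based learner, however, estimates only $Q^*$, and the kernel can change drastically while $Q^*$ stays fixed. The usual lower bounds do not address this case, because their instances move $Q^*$ together with the kernel. We therefore ask:

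> *Which changes of the environment must a value-based learner pay for, and how much?*

There are three obstacles. (a) A kernel change alters the Bellman residual of incorrect hypotheses, so least-squares tests on old data are biased. (b) Discarding the data after each change costs $\sqrt{S_PK}$. (c) Keeping the data and bounding the bias step by step loses a factor at every step, which is exponential in $H$.

Our contributions are as follows.

**Variation measures:** We separate the variation of $Q^*$ from that of the kernel, and show that the two enter the minimax regret at different orders. The only complexity measure we need is the ordinary Bellman eluder dimension of each episode.

**Algorithm:** Our algorithm SWEEP keeps its evidence about $Q^*$ across kernel changes. It relearns only how to test the hypotheses and where to explore. Both are learned from differences of temporal-difference errors, whose noise vanishes as the confidence set shrinks.

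**Theory:** Theorem 5.1 gives the bound in the abstract. For example, $\sqrt K$ arbitrary kernel changes that preserve $Q^*$ still allow $\sqrt K$ regret, where earlier bounds give $K^{3/4}$. Theorem 5.2 and Corollary 5.3 give matching lower bounds, which hold even when the DBE dimension is small. Theorem 5.4 allows unrestricted kernel changes, and Theorem 5.5 removes all knowledge of the budgets.

**Analysis:** The upper bound rests on a self-bounding inequality for the total width of the confidence sets. The lower bound uses random hashing to hide a known hard instance, which violates completeness, inside a sequence of MDPs that all satisfy it.

### 1.1 Related Work

**Non-stationary MDPs:** Dynamic regret has been studied for tabular MDPs (Cheung et al., 2020; Mao et al., 2021), linear MDPs (Touati and Vincent, 2020; Zhou et al., 2022; Wei and Luo, 2021) and general classes (Feng et al., 2023, 2024). All of these bounds depend on the variation of the model. Theorem 5.5 uses the multi-scale schedule of Wei and Luo (2021).

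**Adversarial transitions:** Competing with a fixed policy under arbitrary kernel changes is exponentially hard even in tabular MDPs (Tian et al., 2021). See Wang et al. (2026) and Schlisselberg et al. (2026) for recent results. These works do not constrain $Q^*$. Corruption-robust bounds (Wei et al., 2022) pay for the total distance from one fixed model, which a single lasting change can make linear in $K$. The framework of Liu et al. (2025) can express a fixed $Q^*$ with changing models, but its guarantee for average Bellman errors assumes that these errors are the same in all rounds.

**Static MDPs with function approximation:** The eluder and Bellman eluder dimensions are due to Russo and Van Roy (2013) and Jin et al. (2021). Pairwise tests appear in Scheffé tournaments (Devroye and Lugosi, 2001) and in offline RL (Xie and Jiang, 2021). Our exploration ratio is a relative of the sensitivity scores of Wang et al. (2020) and Kong et al. (2021). Our lower bound starts from the linear-$Q^*$ instances of Weisz et al. (2021) and Wang et al. (2021).

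**Non-stationary bandits:** The rate $\Delta^{1/3}K^{2/3}$ is due to Besbes et al. (2014). Hu et al. (2026) obtain it for linear bandits with changing action sets. Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) show that only changes of the best arm matter in multi-armed bandits. Our question is similar in spirit, but its difficulty comes from bootstrapping across steps.

## 2 Preliminaries

### 2.1 Non-stationary MDPs

The state and action spaces are finite but arbitrarily large. There are $K\ge2$ episodes of length $H$, all starting at $x_1$. Before episode $k$, the environment selects an MDP $M_k=(P^k,r^k)$. The environment is *adaptive* if $M_k$ may depend on earlier episodes, and *oblivious* if the whole sequence is fixed in advance.

At step $h$ the learner sees $x_h^k$ and chooses $a_h^k$. We write $z_h^k=(x_h^k,a_h^k)$. It then observes a reward $R_h^k\ge0$ with conditional mean $r_h^k(z_h^k)$, and a state $x_{h+1}^k\sim P_h^k(\cdot\mid z_h^k)$. The state $x_{H+1}$ is a fixed dummy. The total reward from any state is at most $1$.

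Let $Q^k=(Q_h^k)_h$ be the optimal action-value function of $M_k$, and let $v_k=\max_aQ_1^k(x_1,a)$. With $Y_k=\sum_hR_h^k$, the dynamic regret is

$$\text{D-Regret}(K)=\sum_{k=1}^K\big(v_k-\mathbb E[Y_k\mid M_k,\text{ earlier episodes}]\big).$$

### 2.2 Function Approximation

As in Feng et al. (2023), the learner has finite product classes $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ and $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_H$. Members of $\mathcal F_h$ take values in $[0,1]$. For $f\in\mathcal F$, put $f_{H+1}=0$ and $V_h^f(x)=\max_af_h(x,a)$, and let $\pi_f$ be the greedy policy. The Bellman operator and residual in episode $k$ are

$$\mathcal T_h^kf_{h+1}=r_h^k+P_h^kV_{h+1}^f,\qquad \mathcal E_h^kf=f_h-\mathcal T_h^kf_{h+1}.$$

**Assumption 2.1 (Realizability).** For every $k$, some $f\in\mathcal F$ has $\|f-Q^k\|_\infty\le1/K$.

**Assumption 2.2 (Generalized completeness).** For every $k$, $h$ and $f\in\mathcal F$, some $g\in\mathcal G_h$ has $\|g-\mathcal T_h^kf_{h+1}\|_\infty\le1/K$.

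The eluder dimension $\dim(\Phi,\epsilon)$ is the largest $n$ for which there are points $z_1,\dots,z_n$, functions $\phi_1,\dots,\phi_n\in\Phi$ and $\alpha\ge\epsilon$ such that $\sum_{s<t}\phi_t(z_s)^2\le\alpha^2$ and $|\phi_t(z_t)|>\alpha$ for all $t$.

**Assumption 2.3 (Bellman eluder dimension).** For some $d\ge1$ and every $k,h$, we have $\dim(\{\mathcal E_h^kf:f\in\mathcal F\},1/K)\le d$.

This is the Bellman eluder dimension with respect to point masses, one episode at a time. The DBE dimension is that of the union of these classes over $k$, so it is at least as large.

We write $\ell=\log(3KH/\delta)$ and $\iota=\log(|\mathcal F||\mathcal G|)+H\ell$, where $\delta\in(0,1)$ is the failure probability. The letter $C$ denotes absolute constants that may change between lines. The letters $c,c_0,c_1,c_2$ denote sufficiently large fixed ones.

The slack $1/K$ lets us handle infinite classes through nets. For linear MDPs with feature dimension $d_0$, this gives $d=\widetilde O(d_0)$ and $\iota=\widetilde O(Hd_0)$.

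## 3 Value Variation and Kernel Variation

Let $\mathbb P_M^\pi$ be the law of the state-action trajectory under policy $\pi$ in $M$. Put $\operatorname{dist}(M,M')=\sup_\pi\operatorname{TV}(\mathbb P_M^\pi,\mathbb P_{M'}^\pi)$, where $\pi$ may be randomized and history-dependent.

**Definition 3.1.** The value variation and the kernel variation are

$$\Delta_Q=\sum_{k<K}\|Q^{k+1}-Q^k\|_\infty,\qquad \Delta_P=\sum_{k<K}\operatorname{dist}(M_k,M_{k+1}).$$

The numbers of indices $k$ with $Q^{k+1}\ne Q^k$ and with $P^{k+1}\ne P^k$ are $S_Q$ and $S_P$.

For adaptive environments, these symbols denote deterministic upper bounds in $[0,K]$. For an interval $I$, we write $\Delta_Q(I)$, and so on, for the realized quantity restricted to $k,k+1\in I$.

The usual budgets are $\bar\Delta_R=\sum_{k,h}\|r_h^{k+1}-r_h^k\|_\infty$ and $\bar\Delta_P=\sum_{k,h}\max_z\|(P_h^{k+1}-P_h^k)(\cdot\mid z)\|_1$. Ours are never larger.

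**Proposition 3.2.** The realized variations satisfy $\Delta_P\le\bar\Delta_P$ and $\Delta_Q\le\bar\Delta_R+\bar\Delta_P$.

*Proof.* For the first claim, couple the two trajectories step by step. For the second, iterate

$$\|Q_h^{k+1}-Q_h^k\|_\infty\le\|r_h^{k+1}-r_h^k\|_\infty+\max_z\|(P_h^{k+1}-P_h^k)(\cdot\mid z)\|_1+\|Q_{h+1}^{k+1}-Q_{h+1}^k\|_\infty.\qquad\square$$

The gap can be as large as possible. Suppose that the state has two independently evolving components, and that rewards depend only on the first. The dynamics of the second can change in every episode while $\Delta_Q=0$. The learner still feels these changes, because it does not know which hypotheses depend on irrelevant components.

The mechanism is visible in the identity

$$\mathcal E_h^kf=(f_h-Q_h^k)-P_h^k\big(V_{h+1}^f-V_{h+1}^{Q^k}\big).\tag{1}$$

The kernel enters the residual only through its action on the current estimation error.

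## 4 Algorithm

SWEEP (Short-Window Exploration with Elimination by Pairwise tests) consists of *runs*. A run has a threshold $B$, numbers its own episodes $t=1,2,\dots$, and maintains shrinking confidence sets $\mathcal B_t\subseteq\mathcal F$. Set

$$\Gamma=c\,H^5d^2\iota\,\ell^8,\qquad\eta=1/\Gamma.$$

The temporal-difference errors and their differences are

$$D_{t,h}(f)=f_h(z_h^t)-R_h^t-V_{h+1}^f(x_{h+1}^t),\qquad\xi_{t,h}(f,g)=D_{t,h}(f)-D_{t,h}(g).$$

**Bets.** To expose an incorrect $f$, we predict the sign of its current residual. Let $\Psi_h=\{\operatorname{sgn}(u-u'):u\in\mathcal F_h,\ u'\in\mathcal G_h\}$ and $\Psi=\prod_h\Psi_h$. For each $f,g\in\mathcal F$ and each $h$, we keep a distribution $p_t$ on $\Psi_h$, starting from the uniform one. It follows the fixed-share update (Herbster and Warmuth, 1998):

$$\tilde p_{t+1}(\psi)\propto p_t(\psi)\,e^{\eta\psi(z_h^t)\xi_{t,h}(f,g)},\qquad p_{t+1}=\Big(1-\frac1K\Big)\tilde p_{t+1}+\frac1{K|\Psi_h|}.\tag{2}$$

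The bet is $b_{t,h}(f,g)=\sum_\psi p_t(\psi)\psi(z_h^t)\in[-1,1]$. The learning rate depends on $K$ only through logarithms, so the bets recover quickly from a kernel change.

**Recent evidence.** Let $I_j(t)$ be the dyadic interval of length $2^j$ that contains $t$. Let $\bar D_{s,h}$ be the average of $D_{s,h}(g)$ over $g\in\mathcal B_s$. The recent evidence against $f$ is

$$\widehat L_{t,j}(f)=\max_{\psi\in\Psi}\Big|\sum_{s\in I_j(t),\,s<t}\ \sum_h\psi_h(z_h^s)\big(D_{s,h}(f)-\bar D_{s,h}\big)\Big|.$$

The learner explores by following a hypothesis whose disagreement with another is large compared with the recent evidence against the two.

---

**Algorithm 1: one run with threshold $B$**

Set $\mathcal B_1=\mathcal F$. In episode $t=1,2,\dots$:

1. **Report** $U_t=\max_{f\in\mathcal B_t}V_1^f(x_1)$.
2. **Explore.** Start a new *probe* at step $1$, and independently with probability $1/H$ at each later step. A probe started at step $h$ draws $i,j$ independently and uniformly from $\{0,\dots,\lceil\log_2K\rceil\}$ and sets $\lambda=16H2^i$. It selects $(f,g)\in\mathcal B_t^2$ maximizing
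$$\frac{V_h^f(x_h^t)-V_h^g(x_h^t)}{\lambda+\widehat L_{t,j}(f)+\widehat L_{t,j}(g)},\tag{3}$$
with fixed tie-breaking. Follow $\pi_f$ until the next probe.
3. **Compute** the bets and apply (2).
4. **Eliminate.** Let $\mathcal B_{t+1}$ consist of those $f\in\mathcal B_t$ such that, for all $g\in\mathcal F$ and all $h$,
$$\sum_{s\le t}b_{s,h}(f,g)D_{s,h}(f)\le B,\qquad\sum_{s\le t}b_{s,h}(g,f)D_{s,h}(f)\ge-B,\qquad\sum_{s\le t}\big(Y_s-V_1^f(x_1)\big)\le B.\tag{4}$$

---

**Restarts.** SWEEP divides time into blocks of length $w=\min\{K,\lceil\iota^{1/3}(K/\Delta_Q)^{2/3}\rceil\}$. Each block begins with a new run with $B=c_0\sqrt{w\iota}$. A run is *aborted* after its episode $t$ if $\mathcal B_{t+1}=\emptyset$ or $\sum_{s\le t}(U_s-Y_s)>\Gamma B$. The block then continues with a new run whose threshold is doubled. This check is in the spirit of regret balancing (Wei et al., 2022). Neither $S_P$ nor $\Delta_P$ is an input.

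**The sign variant.** We also analyze a simpler version. It bets $b_{t,h}(f,g)=\operatorname{sgn}(f_h-g_h)(z_h^t)$ and plays an action maximizing $\max_{f\in\mathcal B_t}f_h(x_h^t,\cdot)$. Its abort rule uses $\Gamma'=100(2c_1d\ell^2)^H$ in place of $\Gamma$.

## 5 Theoretical Guarantees

### 5.1 Main Results

**Theorem 5.1 (Upper bound).** Under Assumptions 2.1–2.3, against any adaptive environment, SWEEP satisfies with probability at least $1-\delta$

$$\text{D-Regret}(K)\le C\,\Gamma\Big(\sqrt{\iota K}+(\iota\Delta_Q)^{1/3}K^{2/3}+\min\big\{\Gamma\iota S_P,\ \sqrt{\Gamma\iota\Delta_PK}\big\}\Big).$$

One might expect the last term to be unnecessary, since $Q^*$ determines the optimal policy. The next theorem shows that it is needed.

**Theorem 5.2 (Lower bound).** Let $q\ge2$ and $m\ge1$ be integers, and let $S,\Delta>0$. There are classes $\mathcal F,\mathcal G$ and a family of MDPs with $H=2m+3$ such that:

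1. Assumptions 2.1 and 2.2 hold without slack, and $\log(|\mathcal F||\mathcal G|)\le Cq^3m^2$.
2. At each step, the residuals of all MDPs in the family lie in one linear space of dimension $d_0\le Cq^6m^2$. The DBE dimension at scale $1/K$ is $O(d_0\log(d_0K))$.
3. For every algorithm, some adaptive environment in this family has $\Delta_Q=0$, $S_P\le S$, $\Delta_P\le\Delta$ and
$$\mathbb E[\text{D-Regret}(K)]\ge\tfrac1{256}\min\{S,\sqrt{\Delta K},K,q^m\}.$$

If the constraint on $\Delta_P$ is dropped, there is such a family in which an oblivious environment forces expected regret $\frac1{256}\min\{S,K,q^m\}$.

**Corollary 5.3 (Minimax rate).** Consider all problems satisfying Assumptions 2.1–2.3 in which $d$, $H$ and $\log(|\mathcal F||\mathcal G|)$ are at most $c\log^3K$. For all budgets $\Delta_Q,S_P,\Delta_P\in[0,K]$, the minimax expected dynamic regret against adaptive environments is

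$$\widetilde\Theta\Big(\sqrt K+\Delta_Q^{1/3}K^{2/3}+\min\{S_P,\sqrt{\Delta_PK}\}\Big).$$

The same holds if $d$ is required to bound the DBE dimension.

The lower bound stops growing at $q^m$, and such a limit is unavoidable.

**Theorem 5.4 (Unrestricted kernels).** Under Assumptions 2.1 and 2.3, against any adaptive environment, the sign variant satisfies with probability at least $1-\delta$

$$\text{D-Regret}(K)\le(Cd\ell^2)^H\Big(\sqrt{\iota K}+(\iota\Delta_Q)^{1/3}K^{2/3}\Big).$$

For fixed classes and horizon, slow variation of $Q^*$ therefore suffices for sublinear regret, even if the kernel is replaced in every episode. The form of the prefactor is optimal. Take $q\ge m$ and $S=K=q^m$ in Theorem 5.2. The assumptions then hold with $d=q^{\Theta(1)}$ and $\iota\le q^{O(1)}$, and the regret is at least $q^{m/2}\sqrt K/256=d^{\Omega(H)}\sqrt K$.

**Comparison with earlier bounds.** Suppose that in each episode the model moves by at most $L$ and $Q^*$ moves by at most $L_Q$. Ignoring factors in $d,H,\iota$, the bound of Feng et al. (2023) is $\sqrt K+KL^{1/4}$. That of Wei and Luo (2021) for linear MDPs is $\sqrt K+KL^{1/3}$. Theorem 5.1 gives

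$$\sqrt K+KL_Q^{1/3}+KL^{1/2}.$$

By Proposition 3.2 this rate is never worse, and it is better when $L_Q\ll L$ and drift dominates the regret. Our polynomial factor in $d,H,\iota$ is larger than theirs, and we have not optimized it. SWEEP enumerates pairs of hypotheses, so we make no claim of computational efficiency.

### 5.2 Proof Sketch of Theorem 5.1

Consider a run of $n$ episodes with a fixed $Q^*\in\mathcal F$ and $N$ stationary segments. Let $W$ be the total width of the confidence sets along the observed trajectories. The regret is at most of order $W$, up to a martingale term.

**Step I.** The errors $D_{t,h}(Q^*)$ have mean zero under every kernel. Hence $Q^*$ survives with $B\approx\sqrt{n\iota}$, whatever the bets are.

**Step II.** For a surviving $f$, the differences $\xi_{t,h}(f,Q^*)$ are bounded by the widths. Learning the signs of their means therefore costs only $N\iota/\eta+\eta W$. The total absolute residual of $f$ on the data is then at most of order $HB+N\iota/\eta+\eta W$.

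**Step III.** Small residuals imply small value errors only if the data cover the relevant policies. Rule (3) provides this coverage within every segment, at a polynomial loss. It treats all remaining steps at once, so the loss does not compound over the horizon.

**Step IV.** The error $f-Q^*$ does not depend on the kernel, so one eluder argument applies across all segments. It gives

$$W\le\tfrac\Gamma8\,(B+N\iota/\eta+\eta W).$$

With $\eta=1/\Gamma$ the last term is absorbed, and $N$ enters additively.

### 5.3 Unknown Variation

Against oblivious environments, the block length can be replaced by a randomized schedule.

**Theorem 5.5.** Under Assumptions 2.1–2.3, there is an algorithm that knows none of $S_Q,\Delta_Q,S_P,\Delta_P$ and, against any oblivious environment, satisfies with probability at least $1-\delta$

$$\text{D-Regret}(K)\le C\,\Gamma^2\iota\ell^3\Big(\sqrt K+\min\{\sqrt{S_QK},\Delta_Q^{1/3}K^{2/3}\}+\min\{S_P,\sqrt{\Delta_PK}\}\Big).$$

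The algorithm and proof are in Appendix E.

## 6 Conclusion and Future Work

Changes of $Q^*$ cost what they cost in bandits. Kernel changes that preserve $Q^*$ cost a polynomial amount each, and avoiding this charge requires a factor exponential in the horizon. The Bellman eluder dimension of single episodes suffices for these rates, and a bound on the DBE dimension does not improve them.

Three questions remain open. The first is the optimal polynomial in $d$ and $H$. The second is whether $\sqrt{\Delta_PK}$ can be improved for oblivious environments, or for the larger budget $\bar\Delta_P$. The third is whether the kernel term is necessary in linear MDPs. Our hard instances have linear residuals and very many actions, but their kernels are not linear in the features.

# Appendix

## A Auxiliary Lemmas

The three lemmas below use standard arguments, which we include for completeness.

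**Lemma A.1.** Let $X_i$ be adapted, with $|X_i|\le2$ and conditional means $\bar X_i$. Let $0<\eta\le1/2$ and $y>0$. With probability at least $1-4e^{-y}$, all initial sums satisfy

$$\Big|\sum(X_i-\bar X_i)\Big|\le C\eta\sum|X_i|+Cy/\eta.$$

If $X_i\ge0$, then on the same event each of $\sum X_i$ and $\sum\bar X_i$ is at most twice the other plus $8y$.

*Proof.* Since $e^u\le1+u+u^2$ for $u\le1$, the processes $\exp(\pm\eta\sum(X_i-\bar X_i)-\eta^2\sum\mathbb E_{i-1}X_i^2)$ are supermartingales. Ville's inequality gives $|\sum(X_i-\bar X_i)|\le2\eta\sum\mathbb E_{i-1}|X_i|+y/\eta$. Applying this also to $|X_i|$ with $\eta=1/4$ yields both claims. $\square$

**Lemma A.2.** Run update (2) with gains $y_t:\Psi_h\to[-2,2]$ in place of $\psi(z_h^t)\xi_{t,h}(f,g)$. For every interval $J\subseteq[K]$ and every $\psi\in\Psi_h$,

$$\sum_{t\in J}\big(y_t(\psi)-\langle p_t,y_t\rangle\big)\le\frac{\log(K|\Psi_h|)+2}{\eta}+\eta\sum_{t\in J}\|y_t\|_\infty^2.$$

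*Proof.* The same exponential inequality gives

$$\log p_{t+1}(\psi)-\log p_t(\psi)\ge\eta\big(y_t(\psi)-\langle p_t,y_t\rangle\big)-\eta^2\|y_t\|_\infty^2-2/K.$$

Sum over $J$ and use $1/(K|\Psi_h|)\le p_t(\psi)\le1$. $\square$

**Lemma A.3.** Let $\Phi$ be a class of functions bounded by $2$ in absolute value, with $\dim(\Phi,1/K)\le d$. For any $n\le K$, any points $z_t$ and any $\phi_t\in\Phi$,

$$\sum_{t\le n}\frac{|\phi_t(z_t)|}{1+\sum_{s<t}|\phi_t(z_s)|}\le\bar d:=c_1d\ell^2.$$

*Proof.* Terms with $|\phi_t(z_t)|\le1/K$ contribute at most $1$. For each of the $O(\ell)$ values $\alpha=2^i/K<2$ with $i\ge0$, process in order the indices with $|\phi_t(z_t)|\in(\alpha,2\alpha]$. Put $t$ in the first bucket whose current members $s$ satisfy $\sum_s|\phi_t(z_s)|\le\alpha$.

By the definition of the dimension, each bucket receives at most $d$ indices. If $t$ enters bucket $r$, its denominator is at least $1+(r-1)\alpha\ge r\alpha/2$, so its term is at most $4/r$. Each $\alpha$ therefore contributes at most $4d(1+\log K)$. $\square$

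## B Analysis of One Run

A run may be started, paused and resumed at times that depend on the past. We number its own episodes by $t$, and condition on the history before its first episode and on that episode's MDP. Let $f^\star\in\mathcal F$ be within $1/K$ of $Q^1$, and write $V^\star=V^{f^\star}$.

For $\rho\ge0$ and an interval $I$ of episodes, put $N_I=1+\min\{S_P(I),\Delta_P(I)/\rho\}$. The second entry is read as $\infty$ when $\rho=0$.

**Proposition B.1.** Fix $B\ge4$ and $\rho\ge0$. With probability at least $1-\delta/(8K^2)$, the following statements hold for all $n$ and $\epsilon\in[1/K,1]$ such that the run plays at least $n$ episodes,

$$\max_{t\le n}\|Q^t-f^\star\|_\infty\le\epsilon,\qquad\text{and}\qquad B\ge\max\{c_0\sqrt{n\iota},\,4n\epsilon\}.$$

(a) In both variants, $f^\star\in\mathcal B_{n+1}$.

(b) For Algorithm 1, if $I$ contains these $n$ episodes, then $\sum_{t\le n}(U_t-Y_t)\le\frac\Gamma2(B+\Gamma\iota N_I+n\rho)$.

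(c) For the sign variant, $\sum_{t\le n}(U_t-Y_t)\le\frac{\Gamma'}2B$.

Every probabilistic inequality below is Azuma's inequality or Lemma A.1, with a union bound over hypotheses, sign functions, steps, values of $\lambda$ and interval endpoints. The resulting logarithmic term is $O(\iota)$. It is $O(\ell)$ when no union over hypotheses or signs is needed. None of these events depends on $\epsilon$, and the constants $C$ do not depend on $c$.

### B.1 Facts Common to Both Variants

Let $e_{t,h}(f)=(\mathcal E_h^tf)(z_h^t)$. This is the mean of $D_{t,h}(f)$ given the history up to $z_h^t$, and that history determines the bets $b_{t,h}$. By (1), $\|\mathcal E_h^tf^\star\|_\infty\le2\epsilon$.

**Proof of (a).** For $f=f^\star$, each of the first two sums in (4) has absolute value at most $2n\epsilon+C\sqrt{n\iota}\le B$. For the third, let $\operatorname{gap}_{t,h}=\max_aQ_h^t(x_h^t,a)-Q_h^t(z_h^t)\ge0$. Telescoping gives

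$$v_t-Y_t=\sum_h\operatorname{gap}_{t,h}+\sum_hD_{t,h}(Q^t).\tag{5}$$

The terms $D_{t,h}(Q^t)$ are martingale differences. Their partial sums have absolute value at most $C\sqrt{nH\ell}\le B/2$. The third sum in (4) is therefore at most $n\epsilon+B/2\le B$. $\square$

**Widths.** Define

$$\omega_{t,h}(x)=\max_{f,g\in\mathcal B_t}(V_h^f-V_h^g)(x),\qquad\omega_{t,h}(z)=\max_{f,g\in\mathcal B_t}(f_h-g_h)(z).$$

Put $W_t=\sum_h[\omega_{t,h}(x_h^t)+\omega_{t,h}(z_h^t)]$, $W_J=\sum_{t\in J}W_t$ and $W=W_{[n]}$. Rewards cancel in $\xi$, so

$$\sum_h|\xi_{t,h}(f,g)|\le W_t\qquad\text{for }f,g\in\mathcal B_t.\tag{6}$$

Every action played is greedy for some $f\in\mathcal B_t$. Hence

$$\operatorname{gap}_{t,h}\le2\epsilon+(V_h^\star-V_h^f)(x_h^t)+(f_h-f_h^\star)(z_h^t).$$

Also, $U_t-v_t\le\epsilon+\omega_{t,1}(x_1)$. Together with (5), this gives

$$\sum_{t\le n}(U_t-Y_t)\le2W+2HB.\tag{7}$$

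If $t\le n$ and $f\in\mathcal B_t$, the first test for $f$ and the second test for $f^\star$ imply

$$\sum_{s<t}b_{s,h}(f,f^\star)\,\xi_{s,h}(f,f^\star)\le2B.\tag{8}$$

**Lemma B.2.** Fix $h$. Suppose $\sum_{s<t}|f_h-f_h^\star|(z_h^s)\le A$ for all $t\le n$ and $f\in\mathcal B_t$. Then $\sum_{t\le n}\omega_{t,h}(z_h^t)\le2\bar d(A+B)$.

*Proof.* Let $u=\mathcal T_h^1f_{h+1}^\star$, so that $\|u-f_h^\star\|_\infty\le2\epsilon$. Since $\mathcal F$ is a product, every $f_h-u$ is a residual of the run's first episode. For each $t$, choose $f\in\mathcal B_t$ with $\omega_{t,h}(z_h^t)\le2|f_h-u|(z_h^t)$. Apply Lemma A.3 to these functions. Each denominator is at most $1+A+2n\epsilon\le A+B$. $\square$

**Proof of (c).** Let $W^{(h)}=\sum_{t\le n}\omega_{t,h}(z_h^t)$ and $W^{(H+1)}=0$. The optimistic action satisfies $\omega_{t,h}(x_h^t)\le\omega_{t,h}(z_h^t)$. With the sign bets, (8) therefore gives

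$$\sum_{s<t}|f_h-f_h^\star|(z_h^s)\le2B+W^{(h+1)}\qquad\text{for }f\in\mathcal B_t.$$

By Lemma B.2, $W^{(h)}\le2\bar d(3B+W^{(h+1)})$. Thus $W^{(h)}\le6B(2\bar d)^{H-h+1}$ and $W\le24B(2\bar d)^H$. Now apply (7). $\square$

### B.2 Proof of Part (b)

**Segments.** Split the run into segments as follows. A new segment begins at $t$ if $\operatorname{dist}(M_t,M_\sigma)>\rho$, where $\sigma$ is the start of the current segment. Let $\sigma(t)$ be the start of the segment containing $t$. It is determined before episode $t$ is played. By the triangle inequality, $[n]$ meets at most $N=N_I$ segments. Define

$$\Xi=HB+\eta W+N\iota/\eta+Hn\rho.$$

Let $\tau_{t,h}$ be the total variation distance between $P_h^t(\cdot\mid z_h^t)$ and $P_h^{\sigma(t)}(\cdot\mid z_h^t)$. Let $\mu$ and $\mu'$ be the laws of $z_h$ under the policy of episode $t$ in $M_t$ and $M_{\sigma(t)}$. The conditional mean of $\tau_{t,h}$ at the start of the episode is

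$$\operatorname{TV}(\mu\otimes P_h^t,\mu\otimes P_h^{\sigma(t)})\le\operatorname{TV}(\mu\otimes P_h^t,\mu'\otimes P_h^{\sigma(t)})+\operatorname{TV}(\mu',\mu)\le2\rho.$$

Put $\zeta_t=\sum_h(6\epsilon+2\tau_{t,h})\le8H$ and $Z_J=\sum_{t\in J}\zeta_t$. Applying Lemma A.1 for each $h$ gives

$$Z_{[n]}\le6Hn\epsilon+8Hn\rho+CH\ell\le C\Xi.\tag{9}$$

Define the residual mass $m_t(f)=\sum_h|(\mathcal E_h^{\sigma(t)}f)(z_h^t)|$. The identity

$$\mathcal E_h^tf-\mathcal E_h^tf^\star=f_h-f_h^\star-P_h^t(V_{h+1}^f-V_{h+1}^\star),\tag{10}$$

used at $t$ and at $\sigma(t)$, shows that $|e_{t,h}(f)-(\mathcal E_h^{\sigma(t)}f)(z_h^t)|\le4\epsilon+2\tau_{t,h}$. Consequently,

$$\sum_h|e_{t,h}(f)|\le m_t(f)+\zeta_t,\qquad\sum_h|e_{t,h}(f^\star)|\le\zeta_t,\qquad m_t(f^\star)\le\zeta_t.\tag{11}$$

Fix $f$ and a segment starting at $\sigma$. By Assumption 2.2, some $\psi\in\Psi$ satisfies $\psi_h\cdot\mathcal E_h^\sigma f\ge|\mathcal E_h^\sigma f|-2/K$ everywhere. Throughout that segment,

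$$\sum_h\psi_h(z_h^t)e_{t,h}(f)\ge m_t(f)-\zeta_t.\tag{12}$$

**Step 1: survivors have small residual mass.** Let $n_f$ be the last $t\le n$ with $f\in\mathcal B_t$. Let $J$ be the intersection of a segment with $[n_f]$, and take $\psi$ from (12). Then

$$\begin{aligned}\sum_{t\in J}m_t(f)&\le2Z_J+\sum_{t\in J}\sum_h\psi_h(z_h^t)\big(e_{t,h}(f)-e_{t,h}(f^\star)\big)\\&\le2Z_J+\sum_{t\in J}\sum_h\psi_h(z_h^t)\,\xi_{t,h}(f,f^\star)+C(\eta W_J+\iota/\eta)\\&\le2Z_J+\sum_{t\in J}\sum_hb_{t,h}(f,f^\star)\,\xi_{t,h}(f,f^\star)+C(\eta W_J+\iota/\eta).\end{aligned}$$

The first line uses (11) and (12). The second uses Lemma A.1 and (6). The third uses Lemma A.2 at each step, together with $\xi^2\le2|\xi|$ and (6).

Now sum over the segments. By (8), the terms with bets total at most $H(2B+2)$, where the extra $2$ accounts for episode $n_f$. With (9), we obtain

$$\sum_{t\le n_f}m_t(f)\le C\Xi\qquad\text{for every }f\in\mathcal F.\tag{13}$$

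Let $\bar m_t$ be the average of $m_t(g)$ over $g\in\mathcal B_t$. Order $\mathcal F$ by decreasing $n_g$. If $g$ is the $r$-th element, then $|\mathcal B_t|\ge r$ for all $t\le n_g$. Hence

$$\sum_{t\le n}\bar m_t\le\sum_{r\le|\mathcal F|}\frac{C\Xi}r\le C\iota\Xi.\tag{14}$$

**Step 2: the recent evidence is accurate.** Partition $[n]$ into at most $CN\ell$ dyadic intervals, each inside one segment. Fix one of them, $J$, of length $2^j$. For $t\in J$, put $L_t(f)=\sum_{s\in J,\,s<t}m_s(f)$.

Replace each summand in the definition of $\widehat L_{t,j}(f)$ by its conditional mean. By (11) and (12), the resulting maximum differs from $L_t(f)$ by at most $2Z_J+\sum_{s\in J}\bar m_s$. For $f\in\mathcal B_t$, the absolute values of the original summands total at most $W_J$, by (6). Lemma A.1 therefore gives

$$|\widehat L_{t,j}(f)-L_t(f)|\le\alpha_J:=C\Big(\eta W_J+\iota/\eta+Z_J+\sum_{s\in J}\bar m_s\Big).\tag{15}$$

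We take this constant to be at least $16$, so that $\alpha_J\ge16H$. By (9), (14) and $\ell\le\iota$, the sum of $\alpha_J$ over the partition is at most $C\iota\Xi$.

Let $\lambda_J$ be the smallest available value of $\lambda$ that is at least $3\alpha_J$. If there is none, let it be the largest available value, which is at least $16HK$. In both cases, for $t\in J$ and $f,g\in\mathcal B_t$,

$$2Z_J\le\lambda_J\le6\alpha_J,\qquad\lambda_J+\widehat L_{t,j}(f)+\widehat L_{t,j}(g)\ge1+L_t(f)+L_t(g).\tag{16}$$

In the second case this uses $Z_J\le8HK$ and $L_t\le2HK$.

**Step 3: the probes turn residual bounds into value bounds.** Fix $h$ and an available $\lambda$. For $t\in J$, let $(f^t,g^t)$ maximize (3) at $x_h^t$ with parameters $(j,\lambda)$, whether or not this probe is drawn. Let $s_t\ge0$ be the maximum and $\operatorname{den}_t$ its denominator. Let $A_t$ be the event that this probe starts at step $h$ and no later probe starts in the episode. Define

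$$X_t=\frac{\mathbf 1\{A_t\}}{\operatorname{den}_t}\sum_{h'\ge h}\big(|e_{t,h'}(f^t)|+|e_{t,h'}(g^t)|\big)\in[0,1].$$

For any $f,g$, we have $(V_h^f-V_h^g)(x)\le(f_h-g_h)(x,\pi_f(x))$. Unrolling this inequality in $M_t$ gives

$$(V_h^f-V_h^g)(x)\le\mathbb E_{M_t}^{\pi_f}\Big[\sum_{h'\ge h}(\mathcal E_{h'}^tf-\mathcal E_{h'}^tg)(z_{h'})\ \Big|\ x_h=x\Big].$$

The event $A_t$ depends only on fresh coins. Its probability is at least $1/(CH\ell^2)$, since $(1-1/H)^{H-1}\ge1/e$. Hence the mean of $X_t$, given the history up to $x_h^t$, is at least $s_t/(CH\ell^2)$. Lemma A.1 yields

$$\sum_{t\in J}s_t\le CH\ell^2\Big(\sum_{t\in J}X_t+\ell\Big).$$

This holds simultaneously for all dyadic $J$, all $h$ and all $\lambda$, so we may take $\lambda=\lambda_J$. By (11) and (16),

$$\sum_{t\in J}X_t\le\frac{2Z_J}{\lambda_J}+\sum_{t\in J}\Big(\frac{m_t(f^t)}{1+L_t(f^t)}+\frac{m_t(g^t)}{1+L_t(g^t)}\Big)\le1+2H\bar d.$$

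The last inequality is Lemma A.3 at each step. It applies because, on $J$, all residuals in $m_t$ come from the single MDP at the start of the segment. Thus $\sum_{t\in J}s_t\le CH^2\ell^2\bar d$.

For $t\in J$ with $t\le n_f$, both $(f,f^\star)$ and $(f^\star,f)$ are candidates in (3). By (11), (15) and (16),

$$|V_h^f-V_h^\star|(x_h^t)\le s_t\big(\lambda_J+\widehat L_{t,j}(f)+\widehat L_{t,j}(f^\star)\big)\le s_t\Big(9\alpha_J+\sum_{s\in J,\,s\le n_f}m_s(f)\Big).$$

Summing over $t$ and over the partition, and using (13), gives

$$\sum_{t\le n_f}|V_h^f-V_h^\star|(x_h^t)\le CH^2\ell^2\bar d\,\iota\,\Xi.\tag{17}$$

By (10),

$$|f_h-f_h^\star|(z_h^t)\le|e_{t,h}(f)|+|e_{t,h}(f^\star)|+\big(P_h^t|V_{h+1}^f-V_{h+1}^\star|\big)(z_h^t).$$

The last term is the conditional mean of the summand in (17) at step $h+1$. Lemma A.1, together with (9), (11) and (13), now gives

$$\sum_{t\le n_f}|f_h-f_h^\star|(z_h^t)\le CH^2\ell^2\bar d\,\iota\,\Xi.\tag{18}$$

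**Step 4: the self-bounding inequality.** By (18) and Lemma B.2,

$$\sum_{t\le n}\omega_{t,h}(z_h^t)\le CH^2\ell^2\bar d^2\iota\,\Xi.$$

It remains to bound the state widths. With probability at least $1/(CH\ell^2)$, a probe with the largest $\lambda$ starts at step $h$. Since $\widehat L_{t,j}\le2HK$, all denominators in (3) are then within a factor $2$ of each other. The selected pair therefore satisfies

$$\omega_{t,h}(z_h^t)\ge(f_h-g_h)(z_h^t)\ge(V_h^f-V_h^g)(x_h^t)\ge\tfrac12\omega_{t,h}(x_h^t).$$

Lemma A.1 gives $\sum_t\omega_{t,h}(x_h^t)\le CH\ell^2(\sum_t\omega_{t,h}(z_h^t)+\ell)$. Summing over $h$, and taking $c$ large enough in the definition of $\Gamma$, we obtain

$$W\le CH^4\ell^4\bar d^2\iota\,\Xi\le\tfrac\Gamma8\big(B+\eta W+\Gamma\iota N+n\rho\big).$$

Since $\eta\Gamma=1$, it follows that $W\le\frac\Gamma7(B+\Gamma\iota N+n\rho)$. Inequality (7) completes the proof. $\square$

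## C Proofs of Theorems 5.1 and 5.4

Fix $\rho$. There are at most $K$ runs, so Proposition B.1 holds for all of them with probability at least $1-\delta/2$. By Azuma's inequality, with the same probability,

$$\text{D-Regret}(K)\le\sum_k(v_k-Y_k)+C\sqrt{K\ell}.\tag{19}$$

Fix a block $I$ and put $\epsilon=\min\{1,1/K+\Delta_Q(I)\}$.

**One run.** Consider a run in this block with threshold $B$ and length $n$. The threshold may be too small for $f^\star$ to survive to the end. Let $n_0=\lfloor B/(4\epsilon)\rfloor\ge B/(8\epsilon)$. For $t\le\min\{n,n_0\}$, part (a) gives $U_t\ge V_1^\star(x_1)$.

Now suppose $n_0<t\le n$. The run was not aborted after episode $n_0$, so

$$\sum_{s\le n_0}Y_s\ge n_0V_1^\star(x_1)-\Gamma B.$$

Every $f\in\mathcal B_t$ passed the third test in (4) at time $n_0$. Hence

$$U_t\ge V_1^\star(x_1)-(\Gamma+1)B/n_0\ge V_1^\star(x_1)-16\Gamma\epsilon.$$

In both cases $v_t-U_t\le17\Gamma\epsilon$. The abort rule then gives

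$$\sum_{t\le n}(v_t-Y_t)\le\Gamma B+1+17\Gamma n\epsilon.$$

**One block.** By parts (a) and (b), a run is never aborted if its threshold is at least

$$B_I=c_0\sqrt{w\iota}+4w\epsilon+\Gamma\iota N_I+w\rho.$$

The thresholds used in the block therefore total at most $4B_I$. The block contributes at most $C\Gamma B_I$ to the sum in (19).

**All blocks.** There are at most $2K/w$ blocks, so

$$\text{D-Regret}(K)\le C\Gamma\Big(K\sqrt{\iota/w}+w\Delta_Q+\Gamma\iota K/w+\Gamma\iota\min\{S_P,\Delta_P/\rho\}+K\rho\Big).$$

The third term can be dropped. If $\Gamma\sqrt{\iota/w}\le1$, it is at most the first term. Otherwise the first term already makes the bound exceed $K$.

By the choice of $w$, the first two terms total at most $C(\sqrt{\iota K}+(\iota\Delta_Q)^{1/3}K^{2/3})$. The parameter $\rho$ appears only in the analysis. Taking the better of $\rho=0$ and $\rho=\sqrt{\Gamma\iota\Delta_P/K}+1/K$ proves Theorem 5.1.

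For Theorem 5.4, repeat the argument with part (c), with $\Gamma'$ in place of $\Gamma$, and with $B_I=c_0\sqrt{w\iota}+4w\epsilon$. Parts (a) and (c) did not use Assumption 2.2. $\square$

## D Proofs of Theorem 5.2 and Corollary 5.3

Notation introduced here is local to this appendix. As in Wang et al. (2021), the actions are nearly orthogonal vectors, one of them is secretly optimal, and most episodes end before revealing anything. The new ingredient is a *relay* step. It replaces a test of equality between actions by a random parity, as in the classical fingerprinting protocol for equality. This makes the residuals low-dimensional.

### D.1 The Function Class

Let $\gamma=1/(8q)$ and $n=\lceil16m\log q/\gamma^2\rceil\le Cq^3m$. By Hoeffding's inequality and a union bound, there is a set $\Theta\subseteq\{\pm1\}^n$ of size $q^m$ with $|\langle u,v\rangle|\le\gamma n/2$ for distinct $u,v\in\Theta$. This is the action set. Define

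$$\kappa(u,v)=\frac{3\gamma}2+\Big(1-\frac{3\gamma}2\Big)\frac{\langle u,v\rangle}n,\qquad\kappa'(u,v)=\frac{\langle u,v\rangle^2}{n^2}.$$

Both equal $1$ when $u=v$. Otherwise $\kappa\in[\gamma,2\gamma]$ and $\kappa'\le\gamma^2/4$. For $\Sigma\subseteq[n]$, let $\chi_\Sigma(u)=\prod_{i\in\Sigma}u_i$.

Besides $x_1$ and an absorbing sink, there are two kinds of states.

- Steps $2,4,\dots,2m+2$ have *relay states* $(u,l)$, with $u\in\Theta$ and label $l\in\mathbb Z_n\times\{\pm1\}$. We identify $\mathbb Z_n$ with $[n]$.
- Steps $3,5,\dots,H$ have *choice states* $x=(v,\Sigma,b)$, with $v\in\Theta$, $\Sigma\subseteq[n]$ and $b\in\{\pm1\}$.

A choice state is *continuing* if $b=\chi_\Sigma(v)$ and its step is not $H$. Otherwise it is *paying*. Define

$$\beta_x(u)=\kappa(v,u)\big(1-(1-1/q)\,b\,\chi_\Sigma(u)\big)\in[\gamma/q,2].$$

At a continuing state, $\beta_x(v)=1/q$, and $\beta_x(u)\le4\gamma\le1/q$ for $u\ne v$. We treat $x_1$ as a continuing state with $\beta_{x_1}\equiv p$, where $p\in(0,1]$ is chosen below.

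For $\theta\in\Theta$, let $f^\theta$ vanish at the sink, and otherwise set

$$f^\theta(x,u)=\begin{cases}\frac12\beta_x(u)\kappa(u,\theta),&x\text{ continuing},\\[2pt]\frac12\beta_x(u)\kappa'(u,\theta),&x\text{ paying},\end{cases}\qquad f^\theta((u,l),\cdot)=\tfrac12\kappa(u,\theta).$$

Let $\mathcal F_h=\{f_h^\theta:\theta\in\Theta\}$. At $x_1$ and at every choice state,

$$\max_uf^\theta(x,u)=f^\theta(x,\theta)=\tfrac12\beta_x(\theta).\tag{20}$$

This is clear at $x_1$. At a choice state, let $u\ne\theta$ and note that $\beta_x(\theta)\ge\gamma/q=8\gamma^2$. There are three cases.

- If $x$ is paying, then $2f^\theta(x,u)\le\gamma^2/2$.
- If $x$ is continuing and $u\ne v$, then $2f^\theta(x,u)\le8\gamma^2$.
- If $x$ is continuing and $u=v$, then $2f^\theta(x,u)=\kappa(v,\theta)/q\le\beta_x(\theta)$.

### D.2 The MDPs

An MDP in the family is specified by a secret $\theta^*\in\Theta$ and, for each relay step, a key $(\Sigma_0,o,s)\in2^{[n]}\times\mathbb Z_n\times\{\pm1\}$. Let $i(u)$ be the first coordinate at which $u$ and $\theta^*$ differ, with $i(\theta^*)=1$.

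- At a paying state, action $u$ earns $f^{\theta^*}(x,u)$ and leads to the sink. All other rewards are zero.
- At a continuing state, action $u$ leads with probability $\beta_x(u)$ to the relay state $\big(u,(i(u)+o,\ s\chi_{\Sigma_0}(u))\big)$, using the key of that relay step. Otherwise it leads to the sink.
- At a relay state $(u,(l_1,l_2))$, put $i=l_1-o$ and $b_0=sl_2$. The next state is $(u,\Sigma_0,b_0)$ or $(u,\Sigma_0\triangle\{i\},-\theta_i^*b_0)$, each with probability $1/2$.

**Realizability.** The Bellman backup of $f^\theta$ equals $f^\theta$ at continuing states and $f^{\theta^*}$ at paying states. By (20), at a relay state it equals

$$\tfrac12\kappa(u,\theta)\Big(1-(1-1/q)\,\mathbb E[b\chi_\Sigma(\theta)\mid l]\Big),\tag{21}$$

where the expectation is over the next state $(u,\Sigma,b)$ and does not depend on $u$.

For $\theta=\theta^*$, the two outcomes give opposite values of $b\chi_\Sigma(\theta^*)$, so this expectation vanishes. Thus $f^{\theta^*}$ satisfies the Bellman equation at every state, reachable or not. It is the optimal action-value function for every choice of keys.

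**Completeness and dimension.** Let $\mathcal G_h$ consist of $\mathcal F_h$ and all the backups at step $h$. A backup is determined by $\theta$, $\theta^*$ and at most one key. Hence $\log(|\mathcal F||\mathcal G|)\le CHn$.

By (21), at relay steps every member of $\mathcal G_h$ is linear in $(1,u)\otimes\mathbf e_l$, where $\mathbf e_l$ is the indicator vector of the label. At the other steps it is linear in

$$\big(\mathbf 1\{x\text{ continuing}\}\,\beta_x(u)(1,u),\ \ \mathbf 1\{x\text{ paying}\}\,\beta_x(u)\,u\otimes u\big).$$

The features are zero at the sink and do not depend on the secret or the keys. Their dimension is $d_0\le Cn^2$, and all entries of the features and coefficients are $O(1)$.

A $d_0$-dimensional linear class with feature and coefficient norms at most $R$ has eluder dimension $O(d_0\log(2+R^2/\epsilon))$ at scale $\epsilon$ (Russo and Van Roy, 2013). This proves parts 1 and 2.

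### D.3 The Regret

Let $T=\min\{S,\sqrt{\Delta K},K,q^m\}$ and $p=T/(16K)$. Call an episode an *entry* if it reaches a relay state at step $2$. This has probability $p$ under every action.

The environment draws $\theta^*$ and the keys uniformly and independently. It redraws all keys after each of the first $\lfloor T\rfloor$ entries. Then $\Delta_Q=0$ and $S_P\le T\le S$. Two MDPs in the family can be coupled to agree unless an entry occurs, so their distance is at most $p$. Hence $\Delta_P\le pT\le\Delta$.

Define a reference process that does not involve $\theta^*$. Its rewards are zero, and it leaves continuing states for the sink with the same probabilities. Its relay labels are uniform. From $(u,l)$ it moves to $(u,\Sigma,\chi_\Sigma(u))$ with $\Sigma$ uniform.

Consider a visit to a relay step in the true process, with an unused key and $u\ne\theta^*$. The mask $(o,s)$ makes the label uniform and independent of $\Sigma_0$. Since $u_{i(u)}=-\theta^*_{i(u)}$, both outcomes satisfy $b=\chi_\Sigma(u)$. The set $\Sigma$ is uniform and independent of the label. This is exactly the reference transition.

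The two processes can therefore be coupled until one of the following events occurs. We bound their probabilities in the reference process, where $\theta^*$ is independent of all observations.

1. A relay state with $u=\theta^*$ is visited. The expected number of relay visits is at most $pK\sum_{j\ge0}q^{-j}\le2pK$, so the probability is at most $2pKq^{-m}\le1/8$.
2. A relay state at step $2m+2$ is visited. The probability is at most $pKq^{-m}\le1/16$.
3. There are more than $\lfloor T\rfloor+1$ entries. By Markov's inequality, the probability is at most $pK/T=1/16$.

In each episode, the first action thus differs from $\theta^*$ with probability at least $1-\frac14-q^{-m}\ge\frac14$. Such an action has suboptimality gap $\frac p2(1-\kappa(u,\theta^*))\ge p/4$. The expected regret is at least $pK/16=T/256$, which proves part 3.

For the oblivious claim, let $T=\min\{S,K,q^m\}$, $K'=\lceil T\rceil$ and $p=T/(16K')$. Use independent keys in the first $K'$ episodes, and keep the last keys afterwards. There are at most $K'-1\le S$ changes. Apply the same argument to those $K'$ episodes, omitting the third event. $\square$

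### D.4 Proof of Corollary 5.3

The upper bound is Theorem 5.1 with $\delta=1/K$. The kernel term of the lower bound is Theorem 5.2 with $q=2$ and $m=\lceil\log_2K\rceil$.

The other two terms come from the construction of Besbes et al. (2014). Take a two-armed Bernoulli bandit, so that $H=1$ and $S_P=\Delta_P=0$. Use blocks of length $w=\min\{K,\lceil(K/\Delta_Q)^{2/3}\rceil\}$ and means $\frac12$ and $\frac12+\frac1{8\sqrt w}$. Draw the better arm independently in each block.

The value variation is at most $\Delta_Q$. The standard two-armed lower bound gives regret $\Omega(\sqrt w)$ in each full block. The total is $\Omega(K/\sqrt w)=\Omega(\sqrt K+\Delta_Q^{1/3}K^{2/3})$. Both constructions have DBE dimension $O(\log^3K)$. $\square$

## E Unknown Variation

### E.1 Algorithm

We use the schedule and tests of Wei and Luo (2021). The new point is that intervals with many kernel changes can be treated as stationary.

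Let $A=c_2\Gamma^2\iota\ell$. Time is divided into *epochs*, each consisting of blocks of lengths $w=1,2,4,\dots$. At the start of each dyadic subinterval $J$ of a block, *launch* $J$ with probability $\sqrt{|J|/w}$. In particular, the block itself is always launched.

Launching $J$ creates a run of Algorithm 1 with threshold $c_0\sqrt{|J|\iota}$ that lives during $J$. Each episode is played, and observed, only by the living run with the shortest interval. Let $U_k$ be the value it reports. A new epoch begins as soon as one of the following occurs.

(i) A confidence set becomes empty.

(ii) The sum of $U_k-Y_k$ in the current block exceeds $A\sqrt w$.

(iii) A launched $J$ ends, and its average return exceeds the smallest $U_k$ seen in the block by more than $A/\sqrt{|J|}$.

### E.2 Proof of Theorem 5.5

Call an interval $I\subseteq[K]$ *calm* if $\Delta_Q(I)\le|I|^{-1/2}$ and at least one of $S_P(I)\le\sqrt{|I|}$ and $\Delta_P(I)\le1$ holds. Every family of disjoint intervals that are not calm satisfies

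$$\sum_I\sqrt{|I|}\le\Lambda:=\min\{\sqrt{S_QK},\Delta_Q^{1/3}K^{2/3}\}+\min\{S_P,\sqrt{\Delta_PK}\}.\tag{22}$$

Indeed, at most $S_Q$ of them violate the first condition, and each of these has $\sqrt{|I|}\le\Delta_Q(I)^{1/3}|I|^{2/3}$. There are at most $\Delta_P$ others, and each has $\sqrt{|I|}\le S_P(I)$. The Cauchy–Schwarz and Hölder inequalities give (22).

With probability at least $1-\delta/2$, all of the following hold:

- Inequality (19) holds, and $\sum_{k\in J}(Y_k-v_k)\le C\sqrt{|J|\ell}$ for every interval $J$.
- Proposition B.1 holds for every launched $J$, with both $\rho=0$ and $\rho=|J|^{-1/2}$.
- Every dyadic $J$ contains at most $2\sqrt{|J|/2^j}+C\ell$ launched intervals of length $2^j$, for each $j$. This follows from Lemma A.1.

We work on this event.

**Lemma E.1.** Let $J$ be launched, and let $J_0$ be an initial part of $J$ that has been played. Suppose $J_0$ lies in a calm interval $I$ with $|J|\le|I|\le2|J|$. Then no confidence set becomes empty during $J_0$, and

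$$U_k\ge v_k-2/\sqrt{|J|}\ \text{ for }k\in J_0,\qquad\sum_{k\in J_0}(U_k-Y_k)\le A\sqrt{|J|}.$$

*Proof.* The episodes of $J_0$ are played by runs with intervals $J'\subseteq J$. Proposition B.1 applies to each with $\epsilon=\min\{1,2/\sqrt{|J|}\}$, because $4|J'|\epsilon\le8\sqrt{|J'|}$. Part (a) gives the first two claims.

By part (b), the run of $J'$ contributes at most $C\Gamma^2\iota(\sqrt{|J'|}+S_P(J'\cap I))$ to the sum. If $\Delta_P(I)\le1$, the choice $\rho=|J'|^{-1/2}$ removes the term $S_P(J'\cap I)$. Otherwise these terms total at most $C\ell S_P(I)\le C\ell\sqrt{|J|}$. The bound on the number of launches gives $\sum_{J'}\sqrt{|J'|}\le C\ell\sqrt{|J|}$. $\square$

**Epochs.** An epoch $I$ that ends in a block of length $w$ has $w\le|I|<2w$. If $I$ is calm, Lemma E.1 applied to this block excludes (i) and (ii). It also excludes (iii), because the average return on a completed $J$ in the block is at most

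$$\max_{k\in I}v_k+C\sqrt{\ell/|J|}\le\min_kU_k+3/\sqrt w+C\sqrt{\ell/|J|},$$

where the minimum is over the block. Hence no epoch other than the last is calm. By (22),

$$\sum_{\text{blocks}}\sqrt w\le C\sum_{\text{epochs}}\sqrt{|I|}\le C(\sqrt K+\Lambda).\tag{23}$$

**One block.** By (ii), the sum of $U_k-Y_k$ over a block is at most $A\sqrt w+1$. It remains to bound the sum of $v_k-U_k$.

Call a dyadic $J$ of length $2^j$ *low* if it contains a played episode with $v_k-U_k>5A2^{-j/2}$. Let $n_j$ be the number of low intervals of this length in the block. Assign each episode to the smallest $j$ for which it satisfies this inequality, if there is one. This gives

$$\sum_k(v_k-U_k)\le5A\sqrt w+8A\sum_j2^{j/2}n_j.\tag{24}$$

Let $J^+$ be the next interval of length $2^j$ after $J$. For at most two low intervals of this length, $J^+$ is not completed within the block. The others are of two types.

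*Type 1: $J\cup J^+$ is calm.* Let $k$ witness that $J$ is low. If $J^+$ is launched, Lemma E.1 shows that its average return is at least

$$v_k-(A+3)2^{-j/2}>U_k+A2^{-j/2}.$$

Test (iii) then ends the epoch. Since the environment is oblivious, the event that $J$ is low and $J\cup J^+$ is calm is determined before the coin of $J^+$ is tossed. Each such coin succeeds with probability $\sqrt{2^j/w}$. Except with probability $\delta/2$, there are therefore at most $C\ell\sqrt{w/2^j}$ intervals of this type, for every block and every $j$.

*Type 2: $J\cup J^+$ is not calm.* For fixed $j$, these unions, taken over all blocks, split by parity into two families of disjoint intervals. By (22), the sum of $2^{j/2}$ over them is at most $2\Lambda$.

Summing (24) over the blocks gives

$$\sum_{k\le K}(v_k-Y_k)\le CA\ell^2\sum_{\text{blocks}}\sqrt w+CA\ell\Lambda.$$

By (19) and (23), the dynamic regret is at most $CA\ell^2(\sqrt K+\Lambda)$. $\square$
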